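# Concealed Reinforcements in Repeated General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the General Lotto game with pre-allocations of Paarporn, Chandan, Alizadeh and Marden, the opponent sees the reinforcements. We ask how far the resulting payoff can be improved by concealing them. In our model the reinforcements are placed secretly and stay in place for $T$ rounds, while real-time resources can be moved. Budgets hold in expectation, and the reinforcing player follows a randomized plan, fixed in advance, whose distribution the opponent knows.

When the opponent observes past total allocations, we find the exact security value for every $T$. Concealment adds at most $1/(2T)$, and this bound is attained. With positive budgets of both kinds, the gain has order $1/T$ if the opponent's budget is above an explicit threshold, and is asymptotic to an explicit multiple of $1/T^2$ if it is below. When the opponent observes only wins and losses, the first rate is unchanged up to logarithms, but the second becomes at least $T^{-3/2}$. We prove that the exponent $3/2$ is sharp when the opponent's budget is small enough; at most half the real-time budget suffices.

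## I. Introduction

A system planner typically combines fixed defenses with resources that can be redeployed before each attack. An adversary who returns many times can learn about the fixed defenses even if they are never announced. The planner can slow this learning by masking them with the movable resources.

Paarporn, Chandan, Alizadeh and Marden [1], extending [2], model the two resource types in a General Lotto game. Player $A$ pre-allocates $P$ units over the battlefields, player $B$ observes them, and the players then compete with real-time budgets $R_A$ and $R_B$. They derive $A$'s equilibrium payoff $\pi^*$ and show that real-time resources are at least twice as effective as pre-allocated ones. They justify the observability of the pre-allocation by the opponent's ability to learn it over time.

In this paper, we make that learning part of the game. The pre-allocation is secret and must last for $T$ rounds. For $T=1$, the two resource types are interchangeable. The question is how much of this advantage over $\pi^*$ survives repetition.

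**Our Contributions:** We characterize $A$'s security value for every horizon when $B$ observes past total allocations (Theorem 3.1). It never exceeds $\pi^*+1/(2T)$, and this bound is best possible for each $T$ (Theorem 3.2). We also treat an opponent who observes only wins and losses (Theorem 5.1). For fixed $P,R_A>0$ and $\kappa=P+R_A+\sqrt{R_A(R_A+2P)}$, the gain over $\pi^*$ behaves as follows, where tildes hide logarithms.

| Feedback to $B$ | $R_B<(\kappa+P)/2$ | $R_B>(\kappa+P)/2$ |
|---|---|---|
| Total allocations | $\sim\dfrac{R_B}{(\kappa+P)T^2}$ | $\Theta(1/T)$ |
| Wins and losses | $\Omega(T^{-3/2})$, and $\tilde\Theta(T^{-3/2})$ if $4R_B^2\le R_A(R_A+2P)$ | $\tilde\Theta(1/T)$ |

For observed total allocations, we also revisit the comparison of resource types. The factor two of [1] holds for all budgets exactly when $T\ge3$ (Theorem 4.1). The optimal investment has an explicit form when $A$'s monetary budget is at least $R_B$ (Theorem 4.2).

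**Related works:** Public, exogenous pre-allocations were studied by Vu and Loiseau [4]. The model of [1] is reviewed in the recent survey [3]. As is standard for General Lotto games [5], [6], we use multipliers to pass to all-pay contests.

The closest work on partial secrecy is that of Brethouwer, van Ginkel and Lindelauf [7], in which an entire allocation is revealed with some probability. Our case $R_A=0$ with observed allocations gives their formula, as noted in Section IV. Díaz-García, Paarporn and Marden [8] study a binary sensor, and Seel [9] studies an all-pay auction with an exogenous hidden head start. In these models each contest is played once, so a persistent allocation cannot be masked over time.

In the finite repeated games of Aumann and Maschler [10], nature selects the hidden state and the general error bound is $O(T^{-1/2})$. Here $A$ selects the state, which then restricts its own actions. Win–loss feedback resembles the posted-price feedback of Kleinberg and Leighton [11], where average regret against arbitrary sequences is $\tilde\Theta(T^{-1/3})$. Our rates are much faster than these generic ones. The upper bound of order $T^{-3/2}$ borrows a bandit algorithm [12], the Shiryaev–Roberts statistic [13], and the idea of betting with almost no worst-case loss [14].

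## II. Problem formulation

There are $n$ battlefields with values $w_b>0$ summing to one. The budgets satisfy $P,R_A\ge0$, $P+R_A>0$ and $R_B>0$.

– *Stage 0 (concealed pre-allocation):* Player $A$ selects a *plan*, which is a joint distribution of vectors $\boldsymbol p,\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^n_+$ with
$$\mathbb E\|\boldsymbol p\|_1\le P,\qquad \frac1T\sum_t\mathbb E\|\boldsymbol x_t\|_1\le R_A .$$
Its total allocation in round $t$ is $\boldsymbol z_t=\boldsymbol p+\boldsymbol x_t$. Player $B$ knows the plan but not its realization.

– *Stages $1,\dots,T$ (repeated conflict):* Player $B$ selects $\boldsymbol y_t\in\mathbb R_+^n$, using past feedback and private randomness. Under *full feedback*, it then observes $\boldsymbol z_t$. Under *win–loss feedback*, it observes only which battlefields it won. A strategy is feasible against a plan if $\frac1T\sum_t\mathbb E\|\boldsymbol y_t\|_1\le R_B$ under that plan. Player $A$ receives
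$$\Pi_A=\frac1T\,\mathbb E\sum_{t,b}w_b\,\mathbf 1\{z_{t,b}\ge y_{t,b}\}.$$

**Definition 2.1.** The *security value* is the supremum over plans of the infimum of $\Pi_A$ over feasible strategies. We denote it by $V_T(P,R_A,R_B)$ under full feedback and by $\hat V_T(P,R_A,R_B)$ under win–loss feedback.

Clearly $V_T\le\hat V_T$. With $\kappa$ as in the introduction, the benchmark payoff [1, Theorem 3.1] can be written as
$$\pi^*=\begin{cases}1-R_B/\kappa,& R_B\le(\kappa+P)/2,\\[2pt] \dfrac{R_A}{2(R_B-P)},& R_B>(\kappa+P)/2.\end{cases}\tag{1}$$
Put $c^*=1-P/\kappa$ and $C_\infty(c)=c-c^2/2$. The identity $(\kappa-P)^2=2\kappa R_A$ gives $R_A=\kappa c^{*2}/2$ and
$$\frac{R_A+cP}{\kappa}-C_\infty(c)=\frac{(c-c^*)^2}{2},\tag{2}$$
$$M:=R_A+c^*P=\kappa C_\infty(c^*)=\frac{c^*(\kappa+P)}2=\sqrt{R_A(R_A+2P)}.\tag{3}$$
Throughout, $\theta=1-c$, and $U,U_1,U_2,\dots$ are independent and uniform on $[0,1]$.

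## III. Value characterizations

### A. Main results

For $a>0$ and $c\in[0,1]$, define functions on $[0,1]$ by $u_0\equiv T\theta$ and
$$u_{k+1}(m)=(u_k(m)-1)_++\min\{u_k(m),1\}\cdot\min\Big\{1-m,\Big(a-\int_0^m(1-u_k)_+\Big)_+\Big\}.\tag{4}$$
By induction, each $u_k$ is continuous, nonnegative and nonincreasing. Let $\omega(a)=a/2$ for $a\le1$ and $\omega(a)=1-1/(2a)$ for $a\ge1$.

**Theorem 3.1.** *For $P,R_A>0$, every $T\ge1$ and all battlefield values,*
$$V_T=\sup_{\beta>0}\ \inf_{a>0,\ c\in[0,1]}\Big\{\omega(a)+\frac1{aT}\int_0^1u_T+\frac{\beta(R_A+cP)}a-\beta R_B\Big\}.$$

**Theorem 3.2.** *Under full feedback, the following hold.*

1. *For all budgets and all $T$, $\ \pi^*\le V_T\le\pi^*+\frac1{2T}$. The upper bound is attained when $R_A=0$ and $P=R_B$.*
2. *If $P,R_A>0$ and $R_B<(\kappa+P)/2$, then*
$$V_T=\pi^*+\frac{R_B}{(\kappa+P)T^2}+o(T^{-2}).$$
3. *If $P,R_A>0$ and $R_B>(\kappa+P)/2$, then $V_T=\pi^*+\Theta(1/T)$.*

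**Proof approach and outline:**

**Part 1:** We put prices on the resources and reduce to one battlefield.

**Part 2:** We solve the priced game. Player $A$ can draw its total allocations first and let the pre-allocation be their minimum. The hidden choice then becomes a terminal reward that depends on an observable state, the running minimum.

**Part 3:** We estimate the recursion (4).

### B. Proofs of Theorems 3.1 and 3.2

**Part 1:** A *scalar plan* is a distribution of numbers $(p,z_1,\dots,z_T)$ with $0\le p\le\min_tz_t$. Its *usage* is the pair $(\mathbb Ep,\frac1T\sum_t\mathbb E(z_t-p))$. The *profit* of a bid $y$ in round $t$ is
$$e_t(y)=\mathbf 1\{z_t<y\}-y .$$
Let $s\in[0,1]$ be the supremum of $\frac1T\mathbb E\sum_te_t(y_t)$ over $B$'s strategies, with no budget constraint. We call the plan *deterrent* if $s=0$.

Let $H_T(P,R)$ be the supremum of $1-s$ over plans with usage at most $(P,R)$. Since $s$ is a supremum of linear functions of the plan, $H_T$ is concave. It is also nondecreasing.

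We may restrict plans and bids to $[0,1]$. Truncating a plan at $1$ does not increase its usage. Against the truncated plan, a bid above $1$ has a known outcome and negative profit, so it can be replaced by $0$. A strategy with bids in $[0,1]$ can be run against the original plan with the same profit. Hence truncation does not increase $s$.

In the *priced game* with parameters $(a,c)$, player $A$ chooses any scalar plan and receives
$$J=\frac1T\,\mathbb E\sum_t\Big[\mathbf 1\{z_t\ge y_t\}+y_t-\frac{z_t-\theta p}a\Big].$$
Its max–min value is
$$L_T(a,c)=\sup_{P,R\ge0}\Big\{H_T(P,R)-\frac{R+cP}a\Big\}.\tag{5}$$
For a plan with usage $(P,R)$, we call $R+cP$ its *cost*. Hats denote the same quantities under win–loss feedback.

**Lemma 3.1.** *The following hold, with or without hats.*

(a) *$V_T=\sup_{\beta>0}\{H_T(\beta P,\beta R_A)-\beta R_B\}\ge\pi^*$.*

(b) *$V_T\le L_T(a,c)$ whenever $aR_B\ge R_A+cP$.*

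(c) *If $R_A>0$, $\varepsilon\ge0$, and $L_T(a,a)\le a/2+\varepsilon$ for all $a\in(0,c^*)$, then $V_T\le\pi^*+\varepsilon$.*

*Proof.* Fix a plan. Player $B$'s best payoff is bounded, concave and nondecreasing in its budget. By Lagrange duality, the plan guarantees
$$\sup_{\beta>0}\ \inf_B\Big\{\Pi_A+\frac\beta T\sum_t\mathbb E\|\boldsymbol y_t\|_1-\beta R_B\Big\},$$
where the infimum is unconstrained. Multiply all allocations on battlefield $b$ by $\beta/w_b$. The first two terms become the $w$-weighted average of one minus $B$'s profit per round.

Player $B$ can treat the battlefields separately. By concavity, the infimum is therefore at most $H_T(\beta P,\beta R_A)-\beta R_B$. Conversely, $A$ can use independent copies of one scalar plan, scaled by $w_b/\beta$. On each battlefield, the other copies only supply $B$ with independent randomness. This proves the equality in (a).

Now take a constant $p$ and $z_t=p+(U_t-1+a)_+$, where $a\ge0$ and $p+a\le1$. This plan has usage $(p,a^2/2)$ and $s\le1-p-a$. Hence
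$$H_T(P,R)\ge H_\infty(P,R):=\min\{1,P+\sqrt{2R}\}.$$
We have $H_\infty(\beta P,\beta R_A)=1$ exactly when $\beta\ge1/\kappa$. Maximizing $\beta(P-R_B)+\sqrt{2\beta R_A}$ over $0<\beta\le1/\kappa$ gives (1), so
$$\pi^*=\sup_{\beta>0}\{H_\infty(\beta P,\beta R_A)-\beta R_B\}.\tag{6}$$
This completes (a). Item (b) follows from (a) and (5).

For (c), we compare (a) with (6). If $\beta\ge1/\kappa$, then $H_T=H_\infty=1$. Otherwise, put $a=\sqrt{2\beta R_A}<c^*$. Then (5) gives $H_T\le L_T(a,a)+a/2+\beta P\le H_\infty+\varepsilon$. ∎

**Remark 3.1.** In [1], the pre-allocation budget holds surely. Requiring $\|\boldsymbol p\|_1\le P$ surely preserves all our upper bounds. For fixed $T$, it also leaves the value unchanged in the limit $\max_bw_b\to0$. To see this, use the independent copies above with $\beta$ slightly increased. By Chebyshev's inequality, the budget is exceeded with probability $\eta\to0$. Allocating nothing on that event changes the Lagrangian guarantee by at most $2\eta$.

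**Part 2:** We construct optimal strategies for both players.

**Lemma 3.2.** *Under full feedback, the priced game has a saddle point, and*
$$L_T(a,c)=\omega(a)+\frac1{aT}\int_0^1u_T.$$

*Proof.* Fix $k$ and a state $m\in[0,1]$, and put $f(x)=1-u_k(x)\mathbf 1\{x<m\}$. Consider the one-round game with payoff
$$\varphi(z,y)=\mathbf 1\{z\ge y\}+y-\frac za+\frac1a\int_0^{\min(m,z)}u_k=\mathbf 1\{z\ge y\}+y-\frac1a\int_0^zf .$$
The function $f$ is nondecreasing. Let $\ell=\inf\{x:f(x)\ge0\}\le m$. Let $h\ge\ell$ be the largest number in $[0,1]$ with $\int_0^hf_+\le a$. We claim that the following strategies are optimal.

- Player $A$ plays $z=\max\{\ell,U-1+h\}$.
- Player $B$ bids with density $f_+/a$ on $(\ell,h]$ and puts any remaining mass at $0$. Mass remains only if $h=1$.

Against $B$'s strategy, the payoff from $z$ is a constant plus $\frac1a\big(\int_0^{\min(z,h)}f_+-\int_0^zf\big)$. This is maximal on $[\ell,h]$. Against $A$'s strategy, the mean of $\mathbf 1\{z\ge y\}+y$ is $1+y$ for $y\le\ell$, is $h$ for $\ell<y\le h$, and is $y$ for $y>h$. Thus $B$ uses only minimizing bids, and the claim follows.

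We have $\mathbb P(z>x)=(h-x)_+$ for $x>\ell$, and $f_+=1-\min\{u_k,1\}\mathbf 1\{x<m\}$. The value $W(m)$ therefore satisfies
$$aW(m)=\int_0^m(u_k-1)_++\Psi(h,m),$$
where
$$\Psi(h,m):=ah-\frac{h^2}2+\int_0^m\min\{u_k(x),1\}(h-x)_+\,dx .$$
Since $\partial_h\Psi=a-\int_0^hf_+$, our $h$ maximizes $\Psi(\cdot,m)$ on $[0,1]$. In particular, $W(0)=\omega(a)$.

The maximum is Lipschitz in $m$. Wherever it is differentiable, its derivative is $\partial_m\Psi=\min\{u_k(m),1\}(h-m)_+$. By the definition of $h$, the factor $(h-m)_+$ is the last factor in (4). Hence
$$W(m)=\omega(a)+\frac1a\int_0^mu_{k+1}.\tag{7}$$

Now let $m_0=1$ and $m_t=\min\{m_{t-1},z_t\}$. The pre-allocation contributes $T\theta p/a\le\frac1a\int_0^{m_T}u_0$ to $TJ$. In round $t$, let $B$ use its one-round strategy with $k=T-t$ and $m=m_{t-1}$. Telescoping (7) gives $TJ\le T\omega(a)+\frac1a\int_0^1u_T$ against every plan.

Player $A$'s one-round strategies depend only on its own past draws. It can therefore generate all $z_t$ in Stage 0 and set $p=m_T$. This gives the reverse inequality against every strategy of $B$. ∎

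*Proof of Theorem 3.1.* Let $(\mu,\lambda)\ge0$ be a supergradient of $H_T$ at a point $(P',R')$ with positive coordinates. Pre-allocated resources can be relabelled as real-time resources, so $H_T(P'-\delta,R'+\delta)\ge H_T(P',R')$ for small $\delta>0$. Thus $\mu\le\lambda$. It follows that
$$H_T(P',R')=\inf_{a>0,\ c\in[0,1]}\Big\{L_T(a,c)+\frac{R'+cP'}a\Big\}.$$
Indeed, (5) gives "$\le$". If $\lambda>0$, equality holds at $(a,c)=(1/\lambda,\mu/\lambda)$. If $\lambda=0$, then $H_T(P',R')=1$, and we let $a\to\infty$. Lemmas 3.1(a) and 3.2 finish the proof. ∎

**Part 3:** For $a\ge1$, the recursion (4) does not depend on $a$. Denote its solution by $v_k$, so that $v_0\equiv T\theta$ and $v_{k+1}(m)=v_k(m)-m\min\{v_k(m),1\}$. Define
$$C_T(c)=\frac12-\frac1T\int_0^1v_T .$$
If $T\theta>1$, put $\theta_t=\frac{T\theta-1}{T-t}$ for $1\le t<T$, and $\theta_T=\infty$. Otherwise put $\theta_t=0$ for all $t$.

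**Lemma 3.3.**

(a) *There is a deterrent plan of cost $C_T(c)$.*

(b) *If $a\ge1-\theta_1$, then $L_T(a,c)=1-C_T(c)/a$.*

(c) *$T^2\,(C_\infty(c)-C_T(c))\to c/2$, uniformly on compact subsets of $(0,1)$.*

*Proof.* For $a\ge1$, item (b) is Lemma 3.2. In that case $h=1$ in every state, so $A$'s optimal plan is deterrent. Its guarantee is $1-\text{cost}/a$, which proves (a).

Suppose $1-\theta_1\le a<1$. On $[0,1-a]$, induction gives $u_k=T\theta-k(1-a)$ and $v_k=T\theta-km$, and both are at least $1$ for $k<T$. For $m>1-a$ and $k<T$, we then have $\int_0^m(1-u_k)_+\le m-(1-a)$. The last factor in (4) is thus $1-m$, and $u_T(m)=v_T(m)$. Hence $\int u_T=\int v_T-T(1-a)^2/2$, which proves (b).

For (c), take $T\theta>1$. The recursion subtracts $m$ until its value falls below $1$, and then multiplies by $1-m$. Therefore
$$v_T(m)=\begin{cases}T(\theta-m),&m\le\theta_1,\\(1-m)^j\,(T\theta-(T-j)m),&\theta_j<m\le\theta_{j+1}.\end{cases}$$
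Since $\theta_1=\theta-c/(T-1)$, the first piece has integral $T\theta^2/2-Tc^2/(2(T-1)^2)$.

For fixed $j\ge1$, the $j$th piece has length asymptotic to $\theta/T$. On it, $m\to\theta$, and the linear factor falls from $1$ to $1-\theta_{j+1}\to c$. So $T$ times its integral tends to $\theta c^j(1+c)/2$.

For every $j<T$, that quantity is at most $(1-\theta_1)^jT/(T-j)\le(j+1)(1-\theta_1)^j$. Dominated convergence, which is locally uniform in $c$, gives
$$T^2(C_\infty-C_T)=T\Big(\int_0^1v_T-\frac{T\theta^2}2\Big)\to\frac{c(1+c)}2-\frac{c^2}2=\frac c2.\qquad∎$$

The next lemma converts a saving in cost into a gain in payoff.

**Lemma 3.4.** *Let $P,R_A>0$ and $0<\varepsilon_T\to0$. Suppose that, for all large $T$ and all $c$ in a fixed neighborhood $I\subset(0,1)$ of $c^*$, some deterrent plan has cost at most $C_\infty(c)-\varepsilon_T$. Then*
$$V_T\ge1-\frac{R_B}\kappa+(1-o(1))\frac{R_B\varepsilon_T}M .$$
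*The same holds under win–loss feedback.*

*Proof.* For every $c\in[0,1]$, the plan $p=\theta$, $z_t=\max\{U_t,\theta\}$ is deterrent and has cost $C_\infty(c)$. The pairs that dominate the usage of a deterrent plan form a convex, upward closed set containing $(0,1/2)$.

Fix $M'>M$ and let $\beta=1/\kappa-\varepsilon_T/M'$. Suppose $(\beta P,\beta R_A)$ is outside this set. Separation gives a nonzero, nonnegative normal. Its second coordinate is positive, because $\beta P>0$ and the set contains $(0,1/2)$. Write the normal as $(c,1)$. If $c>1$, then $\beta(R_A+P)\le1/2=C_\infty(1)$. In either case, some $c\in[0,1]$ satisfies
$$\beta(R_A+cP)\le C_\infty(c)-\varepsilon_T\mathbf 1\{c\in I\}.$$
By (2), this reads
$$(c-c^*)^2/2+\varepsilon_T\mathbf 1\{c\in I\}\le\varepsilon_T(R_A+cP)/M' .$$
As $T\to\infty$, this forces $c\to c^*$, and then $R_A+cP\ge M'$, which is a contradiction. So for large $T$ we have $H_T(\beta P,\beta R_A)=1$ and $V_T\ge1-\beta R_B$. Let $M'\downarrow M$. ∎

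*Proof of Theorem 3.2.* 1) Take $c=a<1$. The last factor in (4) is at most $a$, so induction gives
$$u_k\le\max\{(T-k)(1-a),\,a\}.$$
If $a\ge1/2$, then $u_{T-1}\le a$, and so $u_T(m)\le a(1-m)$. If $a<1/2$, then $u_{T-1}\le1-a$. In that case $\int_0^m(1-u_{T-1})_+\ge am$, and again $u_T(m)\le a(1-m)$.

Thus $L_T(a,a)\le a/2+1/(2T)$, and Lemma 3.1 gives the bounds for $R_A>0$. They extend to $R_A=0$ by monotonicity of $V_T$ and continuity of $\pi^*$. The equality case follows from the direct calculation (8) below.

2) Take $c=c^*$ and $a=M/R_B$. By (3), $a>c^*$, so $a\ge1-\theta_1$ for large $T$. Lemmas 3.1(b) and 3.3 give
$$V_T\le1-\frac{R_BC_T(c^*)}M=\pi^*+(1+o(1))\frac{R_Bc^*}{2MT^2}.$$
For the matching lower bound, apply Lemma 3.4 with $\varepsilon_T=(1-\delta)c^*/(2T^2)$ and let $\delta\downarrow0$. Finally, $c^*/(2M)=1/(\kappa+P)$.

3) Here the maximizer in (6) satisfies $0<\beta<1/\kappa$. Put $P'=\beta P$ and $a_0=\sqrt{2\beta R_A}$, so that $P'+a_0<1$. For $a$ near $a_0$ and a small fixed $\delta>0$, consider the plan
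$$p=P'+\delta(\mathbf 1\{U_1>1-a\}-a),\qquad z_1=\max\{p,\ P'+U_1-1+a\},$$
with $z_t=p+(U_t-1+a)_+$ for $t\ge2$. It has $\mathbb Ep=P'$ and $0\le p\le1-a$.

The expected profit in round 1 is at most $1-P'-a$. In later rounds it is at most $1-p-a$, even if $B$ knows $p$. Hence $1-s\ge P'+a$.

The real-time usage is $a^2/2$ in each later round. In round 1 it is
$$\tfrac12(a-\delta(1-a))^2+\tfrac12(\delta a)^2\le a^2/2-\eta,$$
where $\eta>0$ is independent of $T$ and of $a$ near $a_0$. We may therefore take $a=\sqrt{a_0^2+2\eta/T}$. This gives $V_T\ge\pi^*+a-a_0=\pi^*+\Omega(1/T)$. ∎

## IV. Interplay between resource types

This section assumes full feedback.

### A. The effectiveness ratio

Following [1], let $P^{\rm eq}$ solve $V_T(P^{\rm eq},0,R_B)=V_T(0,R_A,R_B)$, and put $E_T=P^{\rm eq}/R_A$. The right side of this equation is the classical value $\pi^*(0,R_A,R_B)$. Indeed, $B$ can ignore its feedback and treat the $nT$ battlefield–round pairs as one General Lotto game.

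**Theorem 4.1.** *The minimum of $E_T$ over $R_A,R_B>0$ is $1$ for $T=1$, is $16/9$ for $T=2$, and is $2$ for every $T\ge3$.*

*Proof.* Without real-time resources, round 1 reveals $p$, and the best profit in each later round is $1-p$. If the best profit in round 1 is $1-h$, then $\mathbb P(p\ge y)\ge h-y$ for all $y$, so $\mathbb Ep\ge h^2/2$. This gives
$$H_T(P,0)\le\tfrac1T\min\{1,\sqrt{2P}\}+(1-\tfrac1T)\min\{1,P\}.$$
Equality is attained by $p=(U-1+\sqrt{2P})_+$ for $P\le1/2$, by $p$ uniform on $[2P-1,1]$ for $1/2\le P<1$, and by $p=1$ otherwise. With $r=P/R_B$, Lemma 3.1(a) yields
$$V_T(P,0,R_B)=\begin{cases}\dfrac{r}{2T(T-(T-1)r)},&r\le1,\\[8pt]\dfrac{T+1}{2T}-\dfrac1{2r},&1\le r\le\frac T{T-1},\\[8pt]1-\dfrac1r,&r\ge\frac T{T-1}.\end{cases}\tag{8}$$
This is the formula of [7] with revelation probability $1-1/T$. It is continuous and strictly increasing in $r$, so $P^{\rm eq}$ is unique.

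For $T=1$, (8) is the classical value, so $E_1=1$. Let $T\ge2$, and evaluate (8) at $P^{\rm eq}$. In the first two ranges, $V_T\le1/2$ and so $E_T=r/(2V_T)$.

- In the first range, $E_T=T(T-(T-1)r)\ge2$.
- In the second, $E_T=r^2/((1+1/T)r-1)\ge4/(1+1/T)^2$. This bound exceeds $2$ for $T\ge3$. For $T=2$ it is $16/9$, and it is attained at $r=4/3$.
- In the third, $V_T=\pi^*$. By [1, Theorem 4.1], the ratio is then at least $2$, with equality when $R_A\ge R_B$. ∎

### B. Optimal investment in resources

Suppose $A$ may buy any pair of budgets with $R_A+cP\le M_A$.

**Theorem 4.2.** *Let $M_A\ge R_B$ and $c\in(0,1]$. For every $T$, the largest attainable security value is $1-R_BC_T(c)/M_A$. It is attained by using independent copies of the plan*
$$p=\min_t\max\{U_t,\theta_t\},\qquad z_t=\max\{U_t,\min\{\theta_t,p\}\},$$
*scaled by $w_bM_A/C_T(c)$ on battlefield $b$.*

*Proof.* Lemmas 3.1(b) and 3.3(b), with $a=M_A/R_B$, give the upper bound. The deterrent plan of Lemma 3.3(a) attains it with $\beta=C_T(c)/M_A$.

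In that plan, $h=1$ and $\ell=\min\{m_{t-1},\theta_t\}$ in round $t$. Hence $m_t=\min\{m_{t-1},\max\{U_t,\theta_t\}\}$. Since $\theta_t$ is nondecreasing, $\min\{m_{t-1},\theta_t\}=\min\{m_T,\theta_t\}$. This gives the stated form. ∎

## V. Win–loss feedback

An opponent who sees only outcomes must pay for information through unsuccessful attacks. This allows $A$ to bluff, which changes the exponent in Theorem 3.2(2).

**Theorem 5.1.** *Let $P>0$.*

1. *There is an absolute constant $C$ such that $\hat V_T\le\pi^*+C\,\dfrac{\kappa}{P}\,\dfrac{\ln^3T}{T}$ for all $T\ge2$.*
2. *If $R_A>0$ and $R_B\le(\kappa+P)/2$, then $\hat V_T\ge\pi^*+\Omega(T^{-3/2})$.*
3. *If $4R_B^2\le R_A(R_A+2P)$, then $\hat V_T\le\pi^*+O(T^{-3/2}\ln^5T)$.*

The constants in items 2 and 3 may depend on the budgets. By (3), the hypothesis of item 3 implies that of item 2. Since $\hat V_T\ge V_T$, item 1 is sharp up to logarithms in the setting of Theorem 3.2(3). We prove items 1 and 2 here and defer item 3 to the Appendix.

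### A. Searching for the pre-allocation

*Proof of item 1.* Fix $c=a\in(0,1)$, so that $\theta=1-a$. We show that $\hat L_T(a,a)\le a/2+O(\ln^3T/(\theta T))$. Lemma 3.1(c) then applies, since $a<c^*$ implies $\theta>P/\kappa$. The case $R_A=0$ follows by letting $R_A\downarrow0$.

Put $k=\lceil\log_2T\rceil$ and $K=\lceil2k^2/\theta\rceil$. Let $m_t\ge p$ be the smallest winning bid up to round $t$, or $1$ if there is none. In round $t$, write $m=m_{t-1}$. Player $B$ acts as follows.

- With probability $\min\{1,K/t\}$, it *probes*: it bids $(m-2^{-i})_+$, with $i$ uniform on $\{1,\dots,k\}$.
- Otherwise it draws a bid uniformly from $[m,m+a]$, and replaces it by $0$ if it exceeds $1$.

Fix a realization of the plan. The replacement does not increase $\mathbf 1\{z_t\ge y\}+y$. So without a probe, $A$'s expected priced payoff in round $t$ is at most
$$\frac{(z_t-m)_+}a+m+\frac a2-\frac{z_t-\theta p}a=\frac a2+\frac1a\int_p^{m}(\mathbf 1\{z_t<x\}-\theta)\,dx.\tag{9}$$
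A probe adds at most $2$, and the expected number of probes is at most $K(1+\ln T)$. The integrand in (9) is at most $a$. Levels $x$ within $2^{-k}\le1/T$ of $m$ therefore contribute at most $1$ over all rounds.

For the other levels, fix $x$, and let $j_t$ count the indices $i\in\{1,\dots,k\}$ with $m_t-x>2^{-i}$. Suppose $j_{t-1}\ge1$ and $z_t<x$. A probe with the smallest counted index then wins and lowers $j$. Put $\Phi_t=a\theta tj_t/k$. For $t>K$ and $j_{t-1}\ge1$,
$$\mathbf 1\{z_t<x\}-\theta+\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le\mathbf 1\{z_t<x\}\Big(1-\frac{a\theta K}{k^2}\Big)-\theta+a\theta\le0 .$$
The first $K$ rounds contribute at most $aK$, and $\Phi_K\le aK$. Hence
$$\mathbb E\sum_{t:\,j_{t-1}\ge1}(\mathbf 1\{z_t<x\}-\theta)\le2aK.$$
Integrating over $x$ gives $TJ\le Ta/2+2K+1+2K(1+\ln T)$. ∎

### B. The impact of bluffing

*Proof of item 2.* Fix $\theta\in(0,1)$. Start from the reference plan $p=\theta$, $z_t=\max\{U_t,\theta\}$, and let $N=\#\{t:U_t<\theta\}$. Toss an independent coin with heads probability $\theta/(4T)$. If it shows heads and $N\ge\theta T$, then $A$ *bluffs*: it lowers $p$, and every $z_t$ with $U_t<\theta$, to $\theta/2$.

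We claim that this plan is deterrent. Fix a strategy of $B$, and run it against both plans with the same randomness. Let $F$ be the event that the reference run contains a bid in $(\theta/2,\theta]$. In that run, every bid has nonpositive conditional expected profit, and bids in this interval surely lose. Its expected total profit is thus at most $-\frac\theta2\mathbb P(F)$.

The two runs have the same bids and outcomes unless $F$ occurs and the coin shows heads. These two events are independent, and the total profits differ by at most $2T$. The expected total profit against the new plan is therefore at most
$$-\frac\theta2\,\mathbb P(F)+2T\cdot\frac\theta{4T}\,\mathbb P(F)=0 .$$

A bluff lowers $\sum_t(z_t-\theta p)$ by $\frac\theta2(N-\theta T)$. The cost of the new plan is thus
$$C_\infty(c)-\frac{\theta^2}{8T^2}\,\mathbb E(N-\theta T)_+ .$$
Since $N$ is binomial, $\mathbb E(N-\theta T)_+=\Theta(\sqrt T)$, locally uniformly in $\theta$. Lemma 3.4 completes the proof. ∎

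## VI. Conclusion

We measured how far concealment can improve the payoff of [1]. Under full feedback, the gain is known exactly and never exceeds $1/(2T)$. Even under win–loss feedback, it is $O(\ln^3T/T)$ for fixed budgets with $P>0$. These bounds give quantitative support for modelling long-lived reinforcements as public.

Our results leave one range open under win–loss feedback. For $P,R_A>0$ and $M/2<R_B\le(\kappa+P)/2$, they only place the exponent between $1$ and $3/2$. Plans that react to the opponent's attacks are a further direction.

## Appendix: Proof of Theorem 5.1(3)

### A. Reduction to bid levels

Take $c=c^*\in(0,1)$ and $a=M/R_B\ge2$. Let $T$ be large and write $\Lambda=\ln T$. Fix a sequence $z\in[0,1]^T$. All estimates below are uniform in $z$ and in the bid levels. We may assume $p=\min_tz_t$, since this maximizes $J$.

Let $N(y)=\#\{t:z_t<y\}$. Let $G(y)=N(y)-Ty$, which is the total profit from always bidding $y$. Define
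$$g(y)=\begin{cases}N(y)-T\max\{y,\theta\},&y>p,\\-T(y-\theta)_+,&y\le p.\end{cases}$$
From $\int_0^1N=T-\sum_tz_t$ we obtain $\int_0^1g=TC_\infty(c)-\sum_t(z_t-\theta p)$.

We will construct a weighted family of strategies, independent of $z$ and of total weight at most $2$. Its weighted expected total profit will be at least
$$\int_0^1g-O(\Lambda^5/\sqrt T).\tag{10}$$
Player $B$ draws one strategy at the outset, with probability equal to its weight divided by $a$. With the remaining probability it always bids $0$. Then
$$J\le1-C_\infty(c)/a+O(\Lambda^5T^{-3/2})=\pi^*+O(\Lambda^5T^{-3/2}),$$
and Lemma 3.1(b) proves the theorem.

### B. Bidding at one level

**Lemma A.1.** *Let $y,\rho\in(0,1]$ and $\phi\in[0,1]$. There are numbers $q_t\in[\phi,1]$, independent of $z$, with the following property. Let $S(y,\rho,\phi)$ bid $y$ with probability $\rho q_t$ until its first win and with probability $\rho$ afterwards, and otherwise bid $0$. Its expected total profit is at least $\rho G(y)-1/T$. If $y\le p$, it is also at least $-\rho\phi T-6\Lambda$.*

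*Proof.* Set $d_0=1/T$ and
$$q_t=\max\Big\{\phi,\frac1{1+d_{t-1}}\Big\},\qquad d_t=d_{t-1}+\rho y(1-q_t).$$
Let $\alpha_t$ be the probability of no win up to round $t$. The shortfall from $\rho G(y)$ is $\sum_t\alpha_{t-1}\rho(1-q_t)e_t(y)$. We claim that its $t$th term is at most $\alpha_{t-1}d_{t-1}-\alpha_td_t$.

If $z_t\ge y$, this holds with equality. If $z_t<y$, then $\alpha_t=\alpha_{t-1}(1-\rho q_t)$ and
$$\rho(1-q_t)(1-y)+(1-\rho q_t)d_t\le d_{t-1}+\rho\big(1-q_t(1+d_{t-1})\big)\le d_{t-1}.$$
The claim follows, so the shortfall is at most $d_0$.

If $y\le p$, the expected loss is $\sum_t\rho yq_t$. Rounds with $q_t=\phi$ contribute at most $\rho\phi T$. In the other rounds, $d_t=d_{t-1}(1+\rho yq_t)$. They contribute at most $2\ln(d_T/d_0)\le2\ln(T(T+1))\le6\Lambda$. ∎

### C. Watching one level to exploit another

Testing every level below $\theta$ with full weight would cost too much for (10). Instead, $B$ watches a level above $\theta$, and explores a lower level only after bets on the watched level have paid for the exploration.

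We use the following case of the Exp3.S bound [12, Corollary 8.2]. Suppose there are two actions and at most $T$ rounds, the rewards are fixed in advance in a known interval of length one, and only the chosen action's reward is observed. Then Exp3.S has expected regret at most $R_0=C_0\sqrt{T\Lambda}$ against every action sequence with at most one switch. Here $C_0$ is an absolute constant.

Put $\rho=1/(2\Lambda)$ and $\Gamma=20\Lambda^2\sqrt T$. For $x<\theta<y$, define a strategy $S'(x,y)$ using independent Bernoulli$(\rho)$ variables $\xi_t$.

In rounds with $\xi_t=1$, it implements $S(y,\rho,T^{-1/2})$. That is, it bids $y$ with probability $q_t$ until its first win, at time $\tau$, and surely afterwards. In rounds with $\xi_t=0$, it makes *side bids* as follows.

- Up to time $\tau$, it bids $0$.
- After $\tau$, it maintains the statistic $Q_t=(Q_{t-1}+T^{-2})(1+\xi_te_t(y)/\sqrt T)$, updated in every round from $Q_\tau=0$. Until the first time $\tau'$ with $Q_{\tau'}\ge R_0$, it bids $y$ with probability $\rho(Q_{t-1}+T^{-2})/((1-\rho)\sqrt T)$, and otherwise bids $0$. This probability is below $1$ for large $T$.
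- After $\tau'$, it runs Exp3.S on the bids $\{0,x\}$. Rounds with $\xi_t=1$ are reported to the algorithm as having reward zero.

Let $W_t=\#\{i\le t:z_i<x\}-\theta t$. For $\varepsilon>0$, let $T-D(\varepsilon)$ be the first minimizer of $W_t-\varepsilon t$ over $0\le t\le T$. The function $\varepsilon\mapsto\max_t\{W_T-W_t-\varepsilon(T-t)\}$ is piecewise linear with slope $-D(\varepsilon)$. It is at least $W_T$ at $0$. It vanishes at $c$, because the increments of $W$ are at most $c$. Since $D\ge0$, it follows that
$$\frac43\int_0^cD(4\varepsilon/3)\,d\varepsilon\ge W_T.\tag{11}$$

**Lemma A.2.** *For $y=\theta+\varepsilon$, the expected total profit of the side bids is at least*
$$(1-o(1))\,(y-x)\,\big(D(4\varepsilon/3)-4\Gamma/\varepsilon\big)_+-1/T .$$

*Proof.* For $\tau<t\le\tau'$, the side bid and $Q_t-Q_{t-1}-T^{-2}$ have the same conditional expected value. Since $Q\ge0$, these bids earn at least $R_0\mathbb P(\tau'\le T)-1/T$. This pays for the regret of Exp3.S.

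Fix a time $t_2$. When $\tau'\le t_2$, compare Exp3.S with switching from $0$ to $x$ after $t_2$. Otherwise, compare it with always bidding $0$. The side bids then earn at least
$$(1-\rho)\,\mathbb P(\tau'\le t_2)\sum_{t>t_2}e_t(x)-1/T.\tag{12}$$
Write $D=D(4\varepsilon/3)$. If $D\le4\Gamma/\varepsilon$, taking $t_2=T$ proves the lemma.

Otherwise, put $t_1=T-D$. By the definition of $D$,
$$X_t:=\sum_{t_1<i\le t}(\mathbf 1\{z_i<x\}-y)\ge\frac{\varepsilon(t-t_1)}3\qquad(t\ge t_1).$$
In particular, $X_T\ge\Gamma$. Let $t_2$ be the first time with $X_{t_2}\ge\Gamma$. Then $t_2-t_1\le3\Gamma/\varepsilon+1$ and $X_{t_2}\le\Gamma+1$. Using $y-x\ge\varepsilon$, we get
$$\sum_{t>t_2}e_t(x)=X_T-X_{t_2}+(y-x)(T-t_2)\ge(y-x)(D-4\Gamma/\varepsilon).$$

It remains to show that $\mathbb P(\tau'\le t_2)=1-o(1)$. Since $x<y$, we have $\sum_{t_1<t\le t_2}e_t(y)\ge\Gamma$. Let $t_0$ be the first time at which a partial sum of this series reaches $\Gamma/2$. At least $\Gamma/2$ rounds up to $t_0$ have $z_t<y$. Hence
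$$\mathbb P(\tau>t_0)\le(1-\rho/\sqrt T)^{\Gamma/2}\le T^{-5}.$$

The variable $Y=T^{-1/2}\sum_{t_0<t\le t_2}\xi_te_t(y)$ has mean at least $5\Lambda-1$ and variance at most $1$. So $Y\ge4\Lambda$ with probability $1-o(1)$.

Suppose that $\tau\le t_0$ and $Y\ge4\Lambda$, but $\tau'>t_2$. The inequality $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ gives $Q_{t_2}\ge T^{-2}e^{Y-1}>R_0$. This contradicts the definition of $\tau'$. The lemma now follows from (12). ∎

### D. Combining the strategies

Put $\delta=\Gamma/T$ and $\Gamma'=7\Gamma\Lambda$. Assign the following weight densities.

- For $0<x<\theta$ and $\theta+\delta<y<1$, the strategy $S'(x,y)$ has density $\frac7{5(y-x)}$.
- For $\theta+\delta<y<1$, the strategy $S(y,1,0)$ has density $1-\nu(y)$. Here $\nu(y)=\frac{7\rho}5\int_0^\theta\frac{dx}{y-x}\le\frac7{10}$.
- For $\theta\le y\le\theta+\delta$, the strategy $S(y,1,0)$ has density $1$.
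- For $0<x<\theta$, the strategy $S(x,1,0)$ has density $\lambda(x)=\min\{1,\Gamma'/((\theta-x)T)\}$.

We have $\int_0^\theta\lambda=O(\Lambda^4/\sqrt T)$ and
$$\int_0^\theta\!\!\int_\theta^1\frac{dy\,dx}{y-x}=-\theta\ln\theta-c\ln c\le\ln2 .$$
The total weight is thus at most $\frac75\ln2+c+o(1)<2$. We verify (10) on three ranges of levels.

*Levels $y>\theta+\delta$.* We count $S(y,1,0)$ together with the rounds with $\xi_t=1$ of all the strategies $S'(x,y)$. If $y>p$, Lemma A.1 gives weighted profit density at least $G(y)-O(\Lambda/T)=g(y)-O(\Lambda/T)$. If $y\le p$, it gives at least $-\sqrt T-12\Lambda^2\ge-\Gamma\ge g(y)$.

*Levels $\theta\le y\le\theta+\delta$.* Lemma A.1 gives at least $g(y)-6\Lambda$. The total error is $O(\Lambda^3/\sqrt T)$.

*Levels $x<\theta$.* We count $S(x,1,0)$ together with the side bids of all the strategies $S'(x,y)$. The terms $-1/T$ in Lemma A.2 total $O(1/T)$. Apart from these, (11) shows that the side bids contribute at least
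$$\frac43\int_\delta^c\Big(D(4\varepsilon/3)-\frac{4\Gamma}\varepsilon\Big)_+d\varepsilon\ \ge\ \Big(W_T-\frac43\Gamma-\frac{16}3\Gamma\Lambda\Big)_+\ \ge\ (W_T-\Gamma')_+ .$$

If $x\le p$, then $g(x)=0$, and $S(x,1,0)$ contributes at least $-6\Lambda\lambda(x)$.

If $x>p$, then $g(x)=W_T$ and $G(x)=W_T+(\theta-x)T$. We claim that
$$\lambda(x)G(x)+(W_T-\Gamma')_+\ge W_T .$$
This is immediate if $\lambda(x)=1$. Otherwise the left side equals $\lambda(x)W_T+\max\{W_T,\Gamma'\}$, which is at least $W_T$ for either sign of $W_T$.

In both cases, level $x$ contributes at least $g(x)-6\Lambda\lambda(x)$. The total error is $O(\Lambda^5/\sqrt T)$. Summing over the three ranges proves (10). ∎
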